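# The Number of Price Adjustments Needed to Clear a Capital Asset Pricing Model with Margin Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tong, Hu and Hu (2017) proved that tâtonnement finds the equilibrium of a mean-variance capital asset pricing model (CAPM) with heterogeneous beliefs and margin requirements, provided that the interest rate satisfies a spectral condition. We study what can be achieved without that condition by any process that announces prices in a fixed cube of positive prices and observes aggregate excess demand. Fix $J\ge3$ risky assets, an interest rate $r>0$, a margin $m\ge 0$ with $rm<1$, and a sufficiently large bound on the market data. For a large number $K$ of investors and accuracy $\varepsilon\le K^{-4}$, the optimal worst-case number of rounds is of order $K\log(1/\varepsilon)$. The lower bound holds for randomized processes and for markets with exactly one equilibrium in the cube. The factor $K$ disappears under the spectral condition or when $r=0$, and two assets require only $O(\log^2(1/\varepsilon))$ rounds. When $K$ is unrestricted, $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ rounds suffice, and deterministic processes need $\Omega(\varepsilon^{-2+20/(J+8)})$.

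**Key words:** Finance; Equilibrium price; Margin requirement; Tâtonnement; Query complexity.

## 1 Introduction

The mean-variance CAPM has been extended to heterogeneous beliefs by Lintner (1969), to short-sale restrictions by Jarrow (1980), and to margins on short sales by Ma et al. (2018), who show that margins can make prices indeterminate. For the last model, Tong et al. (2017) propose a tâtonnement algorithm. They prove convergence under a spectral condition, which requires the interest rate to be small relative to the conditioning of the investors' covariance matrices. Their price update uses a single vector per round, the aggregate excess demand, however many investors there are. It is natural to ask whether a better update could dispense with the spectral condition and still clear a large market in few rounds.

Earlier work points in both directions. When excess demand comes from a convex potential, cutting plane methods need a number of aggregate demand queries that is essentially independent of the population (Paes Leme and Wong (2020)). In general exchange economies, on the other hand, excess demand is essentially arbitrary (Debreu (1974)), and no price adjustment mechanism is efficient (Papadimitriou and Yannakakis (2010)). The underlying problem, finding an $\varepsilon$-fixed point of a Lipschitz map in a fixed dimension $d\ge2$, takes on the order of $\varepsilon^{-(d-1)}$ queries (Hirsch et al. (1989), Chen and Deng (2008), Chen and Teng (2007)). Bottazzi et al. (1998) prove an arbitrariness result for the CAPM with general mean-variance preferences. These negative results rely on the freedom to choose utility functions. They do not apply to the margin model, in which every investor has a quadratic utility and there are no income effects. To our knowledge, no lower bound specific to this model is known, and the fixed point bound is the only upper bound available for all interest rates.

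In this paper, we fix the number $J$ of assets, a cube of positive prices, an interest rate $r$, a margin $m$ with $rm<1$, and a bound $B$ on the market data. Accuracy is measured by the size of a projected tâtonnement step. We prove the following.

- $O(K\log(1/\varepsilon))$ rounds always suffice, and so do $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ rounds (Theorem 1). Only rounds are counted, not the computation between them.
- If $J\ge3$, $r>0$, $B$ and $K$ are large enough, and $\varepsilon\le K^{-4}$, then $\Omega(K\log(1/\varepsilon))$ rounds are necessary (Theorem 2). This holds for randomized processes, and for markets with a common margin and a single, interior equilibrium in the cube.
- If $J\ge3$, $r>0$, $B$ is large enough, and $K$ is unrestricted, then deterministic processes need $\Omega(\varepsilon^{-2+20/(J+8)})$ rounds (Theorem 3). Hence the exponent 2 cannot be lowered uniformly in $J$.

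Thus, in the worst case, clearing three assets takes as many rounds, up to a constant factor, as having the investors report their beliefs to accuracy $\varepsilon$ at one bit per round. Proposition 1 shows that this cannot happen with two assets, with $r=0$, or under the spectral condition.

The main work is to construct markets with prescribed excess demand. Since the auctioneer sees exact real numbers, any approximation error could reveal the whole market, so the construction must be exact on the entire cube. Margins give each investor a region of prices in which an asset is not held. We arrange investors in geometric progressions so that the kinks created by these regions cancel, except for one ridge or one corner. This lets $O(n)$ investors encode a hidden path with $n$ turns.

Several ingredients are borrowed. Hiding a fixed point at the end of a path is due to Hirsch et al. (1989), and Friedl et al. (2009) use random paths in Sperner colorings. Cancelling the stabilizing part of demand to obtain hard markets appears in Chen et al. (2017). Our upper bound adapts the halving method of Littlestone (1988), along the lines of the query bound of Goldberg and Roth (2016) for concisely represented games.

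Section 2 describes the model, and Section 3 gives the upper bounds. Section 4 proves the matching lower bound. Section 5 treats markets with arbitrarily many investors, and Section 6 concludes.

## 2 A CAPM Model with Margin Requirements and Demand Queries

There are $K$ investors, $J$ risky assets with total supply $N$, and a riskless asset with interest rate $r\ge0$. Investor $k$ has risk aversion $\alpha^k>0$, believes that the payoffs have mean $\mu^k\in\mathbb R^J$ and covariance matrix $\Sigma^k$, and faces margins $m_j^k$. By Equation (7) of Tong et al. (2017), the demand $\Phi^k(P)$ at prices $P=(p_1,\dots,p_J)^\top$ is the minimizer of

$$\frac{\alpha^k}{2}\phi^\top\Sigma^k\phi-(\mu^k)^\top\phi+\sum_{j=1}^Jp_j\big[(1+r)\phi_j^+-(1-rm_j^k)\phi_j^-\big]. \tag{1}$$

Demand is proportional to the risk tolerance $1/\alpha^k$. The excess demand is $Z(P)=\sum_k\Phi^k(P)-N$, and an equilibrium is a zero of $Z$.

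**Assumptions**

**C1.** Prices lie in $\Theta=[p^\circ-R,\,p^\circ+R]^J$, where $0<R<p^\circ$. We denote the center by $P^\circ$.

**C2.** $0\le m_j^k\le m$, where $rm<1$.

**C3.** $N$ is strictly positive, $\|N\|\le B$, $\sum_k1/\alpha^k\le B$, $\|\mu^k\|\le B$, and $B^{-1}I\preceq\Sigma^k\preceq BI$.

We call such a market *$B$-bounded*. Throughout, $J,r,m$ and $\Theta$ are fixed. Constants may depend on them and on $B$, but not on $K$ or on $\varepsilon\in(0,1/2]$.

**Definition 1.** Let $\Pi_\Theta$ be the projection onto $\Theta$, and put
$$\operatorname{res}(P)=\|P-\Pi_\Theta(P+Z(P))\|_\infty .$$
A vector $P\in\Theta$ is an *$\varepsilon$-equilibrium* if $\operatorname{res}(P)\le\varepsilon$, and a *rest point* if $\operatorname{res}(P)=0$.

A rest point always exists by Brouwer's theorem. The stopping rule $\|Z(P)\|_\infty\le\varepsilon$ of Tong et al. (2017) implies $\operatorname{res}(P)\le\varepsilon$. The two are equivalent at distance more than $\varepsilon$ from the boundary.

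**Definition 2.** In each round, a *process* announces some $P\in\Theta$ and observes $Z(P)$ exactly. It finally returns a vector in $\Theta$. Its memory and computing power are unlimited. Let $T_B(K,\varepsilon)$ be the least number of rounds in which a deterministic process can find an $\varepsilon$-equilibrium of every $B$-bounded market with at most $K$ investors. We write $T_B(\infty,\varepsilon)$ when any finite number of investors is allowed.

## 3 The Algorithm

**Lemma 1.** *Under C1–C3, the demand of an investor with $\alpha=1$ is bounded and jointly Lipschitz in $(\Sigma,\mu,(m_j),P)$.*

*Proof.* The objective (1) is $1/B$-strongly convex and vanishes at $0$, which bounds its minimizer. If objectives $f,f'$ have minimizers $\phi,\phi'$, then
$$B^{-1}\|\phi-\phi'\|^2\le(f-f')(\phi')-(f-f')(\phi).$$
On a bounded set, the Lipschitz constant of $f-f'$ is at most a constant times the distance between the parameters. □

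In particular, $Z$ is bounded and Lipschitz uniformly in $K$. Let $\mathcal F$ be a finite set of continuous maps, one of which is within $\varepsilon$ of $Z$ in the supremum norm on $\Theta$.

**Algorithm 1.** Price adjustment by halving

*Step 1:* Let $\hat Z$ be the coordinatewise median of the maps in $\mathcal F$. Find $P$ with $P=\Pi_\Theta(P+\hat Z(P))$.

*Step 2:* Announce $P$. If $\|Z(P)-\hat Z(P)\|_\infty\le\varepsilon$, return $P$.

*Step 3:* Delete every $F\in\mathcal F$ with $\|F(P)-Z(P)\|_\infty>\varepsilon$, and go to Step 1.

**Theorem 1.** $T_B(K,\varepsilon)=O(K\log(1/\varepsilon))$ *and* $T_B(\infty,\varepsilon)=O(\varepsilon^{-2}\log^2(1/\varepsilon))$.

*Proof.* The median is continuous, so Step 1 is possible by Brouwer's theorem. A returned vector is an $\varepsilon$-equilibrium. Step 3 deletes at least half of $\mathcal F$ but never all of it. Hence there are at most $1+\log_2|\mathcal F|$ rounds.

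To construct $\mathcal F$, let $\eta$ be a small constant multiple of $\varepsilon$. Round $N$, and each investor's beliefs and margins, to $\eta$-nets. Round each $1/\alpha^k$ down to a multiple of $\eta/K$. By Lemma 1, this changes $Z$ by at most $\varepsilon/2$. There are at most $\binom{K+\lfloor BK/\eta\rfloor}{K}\le(e(1+B/\eta))^K$ rounded tolerance vectors, so $\log|\mathcal F|=O(K\log(1/\varepsilon))$.

For the second bound, sample $K_1$ investors independently, with probabilities proportional to their tolerances, and divide the total tolerance equally among them. Apply Hoeffding's inequality at every point of an $\eta$-net of $\Theta$. For some $K_1=O(\varepsilon^{-2}\log(1/\varepsilon))$, the sampled excess demand is uniformly within $\varepsilon/2$ of $Z$ with positive probability. Thus the set $\mathcal F$ built for $K_1$ investors serves for every $K$. □

In some cases the dependence on $K$ can be removed at little or no cost. Call $Z$ *monotone* if $(Z(P)-Z(P'))^\top(P-P')\le0$ on $\Theta$. This holds when $r=0$, since then $\Phi^k(P)=(\alpha^k\Sigma^k)^{-1}(\mu^k-P)$. It also holds under the spectral condition of Tong et al. (2017). Indeed, their Lemmas 2 and 4 show that each $\Phi^k$ is then continuous and piecewise affine, with Jacobians whose quadratic forms are nonpositive.

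**Proposition 1.** *For $B$-bounded markets with any number of investors, (i) $O(\log(1/\varepsilon))$ rounds suffice if $Z$ is monotone, and (ii) $O(\log^2(1/\varepsilon))$ rounds suffice if $J\le2$.*

*Proof.* (i) We use an extragradient cut, as in Anagnostides et al. (2025). Let $L\ge1$ bound both $\|Z\|$ and its Lipschitz constant, and let $P^*$ be a rest point. Suppose $\operatorname{res}(P)>\varepsilon$, and put $P'=\Pi_\Theta(P+Z(P)/(2L))$. Then
$$\|P'-P\|\ge\varepsilon/(2L),\qquad Z(P')^\top(P'-P)\ge L\|P'-P\|^2 .$$
Monotonicity gives $Z(P')^\top(P^*-P')\ge0$. Hence the half-space $\{X:Z(P')^\top(X-P)\ge0\}$ contains the ball of radius $\varepsilon^2/(4L^2)$ about $P^*$. Always take $P$ to be the centroid of the part of $\Theta$ not yet cut away. Each cut removes at least a fraction $1/e$ of the volume (Grünbaum (1960)), so there are $O(\log(1/\varepsilon))$ cuts.

(ii) For $J=1$, use bisection. For $J=2$, comparing (1) at two price vectors shows that $Z_2$ is nonincreasing in $p_2$, because the bracket in (1) is strictly increasing in $\phi_j$. Subtract $\varepsilon p_2/(4p^\circ)$ from $Z_2$, which changes residuals by at most $\varepsilon/2$. For each $p_1$, the second coordinate of $P-\Pi_\Theta(P+Z(P))$ now has a unique zero $p_2(p_1)$, and this zero is $O(1/\varepsilon)$-Lipschitz in $p_1$. Along this curve, the first coordinate is $O(1/\varepsilon)$-Lipschitz, nonpositive at the left end, and nonnegative at the right end. Two nested bisections of depth $O(\log(1/\varepsilon))$ therefore reach residual $\varepsilon/2$. □

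## 4 Lower Bound Analysis

From now on, $J\ge3$, $r>0$, and all margins equal $m$. Put
$$a=1+r,\qquad b=1-rm,\qquad \rho=b/a\in(0,1),\qquad \nu=(1,\dots,1,1-J)^\top .$$
Let $\mathcal D$ be the set of diagonal matrices with diagonal entries in $\{a,b\}$. A vector has the *sign pattern* of $D\in\mathcal D$ if its $j$th entry is positive when $D_{jj}=a$ and negative when $D_{jj}=b$. For $\alpha=1$ and $A=\Sigma^{-1}$, the optimality conditions for (1) are
$$\phi=A(\mu-\pi),\quad \pi_j\in[bp_j,ap_j],\quad \pi_j=ap_j\text{ if }\phi_j>0,\quad \pi_j=bp_j\text{ if }\phi_j<0. \tag{2}$$

### 4.1 Markets with Prescribed Excess Demand

**Lemma 2.** *There are constants $\eta_0,B_0>0$ such that, for every affine map $F$ with coefficients in $[-\eta_0,\eta_0]$, the map $-\nu\nu^\top P+F(P)$ is the excess demand on $\Theta$ of a $B_0$-bounded market with $2^J$ investors, each with $\alpha=1$.*

*Proof.* Consider the linear map $(A_D)_{D\in\mathcal D}\mapsto\sum_DA_DD$ on tuples of symmetric matrices. Let $\mathcal K$ be the image of the positive semidefinite tuples. This convex cone contains $v(Dv)^\top$ for every $v$ and every $D$ in the convex hull of $\mathcal D$. Put $t=(a+b)/2$. Since $\nu$ has no zero entry, $\mathcal K$ contains $vu^\top$ for all $(v,u)$ near $(\nu,t\nu)$.

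If $t\nu\nu^\top$ were not interior to $\mathcal K$, a supporting hyperplane would give a nonzero bilinear form with a local minimum at $(\nu,t\nu)$. This is impossible, because the Hessian of such a form is indefinite. Hence $\nu\nu^\top$ is interior to $\mathcal K$, and the linear map is onto. Linear maps commute with relative interiors (Rockafellar (1970), Theorem 6.6), so $\nu\nu^\top$ is the image of a positive definite tuple.

Write $F(P)=EP+f$. For small $\eta_0$, a linear right inverse gives $\nu\nu^\top-E=\sum_DA_DD$, with all $A_D$ in a fixed compact set of positive definite matrices. Give investor $D$ the beliefs $\Sigma=A_D^{-1}$ and $\mu=\Sigma z_D$. Here $z_D$ is a fixed vector so large that $z_D-A_DDP$ has the sign pattern of $D$ throughout $\Theta$. By (2), this investor demands $z_D-A_DDP$. Take $N=\sum_Dz_D-f$, which is positive if $z_{aI}$ is large enough. □

The term $-\nu\nu^\top P$ only ties the last price to the average $\bar p$ of the others. Suppose that $Z=-\nu\nu^\top P+F$ with $F_J=0$. Then $p_J+Z_J=p_J+(J-1)^2(\bar p-p_J)$ lies beyond $\bar p$ as seen from $p_J$, and $\bar p$ is an admissible price. Therefore
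$$|p_J-\bar p|\le\operatorname{res}(P),\qquad|\nu^\top P|\le(J-1)\operatorname{res}(P). \tag{3}$$
The other prices are governed by $F$, however small it is. We next determine some maps $F$ that investors can produce.

**Definition 3.** A family of maps $\Theta\to\mathbb R^J$ is *realizable* if there is a constant $C$ with the following property. For every member $F$, each of $F$ and $-F$ is the sum of an affine map with coefficients in $[-C,C]$ and the total demand of at most $C$ investors whose tolerances and beliefs obey C3 with bound $C$.

Affine maps with bounded coefficients are realizable. So are finite unions of realizable families, and linear combinations of boundedly many members with bounded coefficients. Rescaling risk tolerances and absorbing the affine parts by Lemma 2 gives the following.

**Corollary 1.** *For each realizable family there are constants $\eta,B>0$ such that, whenever $F_1,\dots,F_n$ are members and $\sum_i|c_i|\le\eta$, the map $-\nu\nu^\top P+\sum_ic_iF_i(P)$ is the excess demand on $\Theta$ of a $B$-bounded market with $O(n)$ investors and total tolerance at least 1.*

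The simplest investor changes sides in only one asset.

**Lemma 3.** *Let $v\in\mathbb R^J$ have $v_j>0$, and let $D,D'\in\mathcal D$ differ only in that $D_{jj}=a$ and $D'_{jj}=b$. Up to an affine map,*
$$v\big(|v^\top DP-\beta|-|v^\top D'P-\beta|\big)$$
*is the demand on $\Theta$ of one investor. The bounds on this investor and on the affine map are uniform over compact sets of such $(v,\beta)$.*

*Proof.* The matrix $A=vv^\top/v_j+I-e_je_j^\top$ is positive definite, and $Ae_j=v$. Take $\Sigma=A^{-1}$ and $\mu=\Sigma z$, where $z_j=\beta$ and the other entries of $z$ are large and have the sign pattern of $D$. Then (2) holds on $\Theta$ with $\pi_i=D_{ii}p_i$ for $i\ne j$ and
$$\pi_j=\tfrac12\big((a+b)p_j+|t-bp_j|-|t-ap_j|\big),$$
where $t$ is the value of $\pi_j$ that would make $\phi_j=\beta-v^\top\pi$ vanish. We have $v_j(t-ap_j)=\beta-v^\top DP$ and $v_j(t-bp_j)=\beta-v^\top D'P$. Since $\phi+v\pi_j$ is affine in $P$, the claim follows on taking $1/\alpha=2v_j$. □

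The two kinks of this investor can be separated by telescoping.

**Lemma 4.** *Fix a nonnegative vector $w$ with $w_i>0$. The ridges $e_i|w^\top P-\beta|$, with $\beta$ in a bounded interval, form a realizable family.*

*Proof.* If the hyperplane $w^\top P=\beta$ misses $\Theta$, the ridge is affine. We may therefore assume that $\beta$ lies in a fixed compact subset of $(0,\infty)$. Fix $D\in\mathcal D$, let $v=D^{-1}w$, and put $f(X)=v|v^\top XP-\beta|$ for diagonal matrices $X$.

Let $t>0$, and let $D_1\ge D_2$ belong to $\mathcal D$. Pass from $D_1$ to $D_2$ one entry at a time, and apply Lemma 3 to $tv$ at each step. Entries with $v_j=0$ have no effect. It follows that $f(tD_1)-f(tD_2)$ is a total demand up to an affine map. In particular, so is $f(tI)-f(\rho tI)$. By telescoping, so are
$$f(D)-f(b\rho^{n}I)\qquad\text{and}\qquad f(a\rho^{-n}I)-f(D).$$
By C1, $v^\top P$ ranges over a compact subset of $(0,\infty)$. Hence $f(b\rho^nI)$ and $f(a\rho^{-n}I)$ are affine on $\Theta$ for a large constant $n$. Thus $f(D)=D^{-1}w|w^\top P-\beta|$ is realizable. The matrices $D^{-1}$ span the diagonal matrices, so $w_ie_i$ is a linear combination of the vectors $D^{-1}w$. □

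The next lemma is the key step. It isolates a single corner. For $J=3$, define $\Lambda(\xi)=\max\{0,\xi_1,-\xi_2\}$ on $\mathbb R^2$, and let
$$W_1=\begin{pmatrix}1&0&2\\ \frac12&\frac32&1\end{pmatrix},\qquad W_2=\begin{pmatrix}\frac32&\frac12&1\\0&1&2\end{pmatrix},\qquad W=\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$
On the plane $\nu^\top P=0$, we have $W_1P=W_2P=W(p_1,p_2)^\top$.

**Lemma 5.** *Let $J=3$. The maps $e_i\Lambda(W_i(P-\mu))$, with $i\in\{1,2\}$ and $\|\mu-P^\circ\|_\infty\le R/3$, form a realizable family.*

*Proof.* First let $i=1$. Write $F\equiv F'$ if $F-F'$ belongs to a realizable family that does not depend on $\mu$. Put
$$H=\begin{pmatrix}2&0&-1\\0&2&-1\\-1&-1&2\end{pmatrix},\qquad A=H^{-1}=\frac14\begin{pmatrix}3&1&2\\1&3&2\\2&2&4\end{pmatrix}.$$
For a nonempty closed convex set $Y$, let $\Psi(Y)$ be the minimizer of $\frac12\psi^\top H\psi-\mu^\top\psi+\sup_{\pi\in Y}\pi^\top\psi$. Equivalently, $\Psi(Y)=A(\mu-\pi_Y)$, where $\pi_Y$ is the point of $Y$ nearest to $\mu$ in the norm defined by $A$.

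*Step 1: quadrants.* For $n=(n_2,n_3)\in\mathbb Z^2$, define
$$Q^n(P)=\Psi\big(\{p_1\}\times(-\infty,\rho^{n_2}p_2]\times(-\infty,\rho^{n_3}p_3]\big),$$
$$s=\mu_1+2\mu_3-p_1-2\rho^{n_3}p_3,\qquad t=\mu_2-\rho^{n_2}p_2 .$$
The optimality conditions are $\psi_1=(\mu_1-p_1+\psi_3)/2$, $\psi_2=(t+\psi_3)^+/2$ and $\psi_3=(s+2\psi_2)^+/3$. Their solution is
$$Q_1^n=\frac{\mu_1-p_1+Q^n_3}{2},\quad Q_2^n=\max\Big\{0,\frac t2,\frac{s+3t}4\Big\},\quad Q_3^n=\max\Big\{0,\frac s3,\frac{s+t}2\Big\}. \tag{4}$$
In particular, $Q_1^0$ equals $\frac16\Lambda(W_1(P-\mu))$ plus an affine function.

*Step 2: distant quadrants are sums of ridges.* On $\Theta$, we have $\mu_1+2\mu_3-p_1\ge2(p^\circ-R)>0$. Hence there is a constant $n_0\ge1$ such that $(s,t)\neq(0,0)$ on $\Theta$ whenever $\|n\|_\infty=n_0$.

Suppose that affine functions $l_1,l_2,l_3$ are nowhere all equal on $\Theta$. The image of $\Theta$ under $(l_2-l_1,l_3-l_1)$ then lies in an open half-plane bounded by a line through the origin. This half-plane contains at most one ray of each line $l_j=l_{j'}$. Subtract $\frac12|l_j-l_{j'}|$ from $\max\{l_1,l_2,l_3\}$ for each such ray along which the maximum bends. What remains has no bends, so it is affine.

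Thus, for $\|n\|_\infty=n_0$ and up to affine terms, $Q_1^n$ and $Q_3^n$ are combinations of $|s|,|s+t|,|s+3t|$, and $Q_2^n$ is a combination of $|t|,|s+t|,|s+3t|$. In each case the sign and support conditions of Lemma 4 hold. Therefore $e_jQ_j^n\equiv0$ for $j=1,2,3$.

*Step 3: rectangles.* If $Y$, $Y'$ and $Y\cup Y'$ are closed and convex, then
$$\Psi(Y)+\Psi(Y')=\Psi(Y\cup Y')+\Psi(Y\cap Y'). \tag{5}$$
This is a classical property of nearest points (see Schneider (2014)). To check it, suppose that $\pi_{Y\cup Y'}$ lies in $Y$, so that it equals $\pi_Y$. The segment from $\pi_Y$ to $\pi_{Y'}$ meets $Y\cap Y'$ at a point no farther from $\mu$ than $\pi_{Y'}$. That point must be $\pi_{Y'}$, and so $\pi_{Y'}=\pi_{Y\cap Y'}$.

Let $Y_n=\{p_1\}\times[\rho^{n_2+1}p_2,\rho^{n_2}p_2]\times[\rho^{n_3+1}p_3,\rho^{n_3}p_3]$. Apply (5) to $(-\infty,l]\cup[l,u]$ in coordinates 2 and 3. This writes $\Psi(Y_n)$ as a signed sum of the values of $\Psi$ on four quadrants, four half-lines and a point. The point contributes an affine map. A half-line parallel to $e_j$, with endpoint $\pi(P)$, contributes an affine map plus a multiple of $v|v^\top(\mu-\pi(P))|$, where $v=Ae_j$. Since $v$ is strictly positive, Lemma 4 applies. Hence
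$$\Psi(Y_n)\equiv Q^n-Q^{n+(1,0)}-Q^{n+(0,1)}+Q^{n+(1,1)}. \tag{6}$$

*Step 4: investors.* Let $S_n=\operatorname{diag}(\theta_n,\rho^{n_2}/a,\rho^{n_3}/a)$, where $\theta_n\in\{1/a,1/b\}$. Consider the investor with $\alpha=1$, covariance $S_n^{-1}HS_n^{-1}$ and mean $S_n^{-1}(\mu+\lambda He_1)$. The constant $\lambda$ is large and positive if $\theta_n=1/a$, and large and negative otherwise.

Substitute $\phi=S_n\psi$ in (1). Wherever $\psi_1$ has the sign of $\lambda$, the last term of (1) becomes $\sup_{\pi\in Y_n}\pi^\top\psi$. With this term, the minimizer is $\Psi(Y_n)+\lambda e_1$, and its first entry does have that sign on $\Theta$. By convexity, the investor demands $S_n(\Psi(Y_n)+\lambda e_1)$.

Take one such investor for each $n\in\{-n_0,\dots,n_0-1\}^2$. By (6) and Step 2, their total demand is
$$\equiv\sum_{\|n\|_\infty<n_0}\big(S_n-S_{n-(1,0)}-S_{n-(0,1)}+S_{n-(1,1)}\big)Q^n .$$
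The second and third diagonal entries of $S_n$ each depend on only one index, so their mixed differences vanish. Choose $\theta_n=1/b$ when $n_2,n_3\ge0$, and $\theta_n=1/a$ otherwise. The sum is then $(1/b-1/a)e_1Q_1^0$. Exchanging the two values of $\theta_n$ gives its negative. By Step 1, this proves the case $i=1$.

Exchanging assets 1 and 2 shows that $e_2\Lambda(-W_2(P-\mu))$ is realizable. The case $i=2$ now follows from Lemma 4 and the identity $\Lambda(\xi)+\Lambda(-\xi)=\frac12(|\xi_1|+|\xi_2|+|\xi_1+\xi_2|)$. □

### 4.2 A Hidden Path

Let $\gamma$ be a path in $\mathbb Z^2$ with corners $z^0=0,z^1,\dots,z^n$. Its $n$ legs point alternately in the directions $(1,0)$ and $(0,1)$, and have lengths $\ell_1,\dots,\ell_n\in\{M+1,\dots,2M\}$. Color each lattice point $z$ as follows.

- If $z_1+z_2\le0$, use color 1 when $z_1\le0$ and color 2 otherwise.
- If $z_1+z_2>0$, use color 1 when $z\in\gamma$, color 2 when $z-(1,-1)\in\gamma$, and color 0 otherwise.

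Triangulate the plane by the integer level lines of the three forms $\xi_1$, $\xi_2$ and $\xi_1+\xi_2$. Let $G:\mathbb R^2\to\mathbb R^2$ be affine on each triangle, with values $(-1,-1)$, $(1,0)$ and $(0,1)$ at points of colors 0, 1 and 2.

**Lemma 6.** *(i) The only triangle with all three colors has vertices $z^n$, $z^n+(1,-1)$ and $z^n+(1,0)$.*

*(ii) Each component of $G$ is an affine function plus a linear combination of $O(n)$ functions $\Lambda(\xi-z)$ and $|l(\xi-z)|$, where $l$ is one of the three forms and $\|z\|_\infty\le2nM+O(1)$. The absolute values of the coefficients sum to $O(n)$. The affine function has gradient $O(n)$ and constant term $O(n^2M)$.*

*Proof.* (i) Extend $\gamma$ backward along the negative vertical axis. Consider the strip between two consecutive levels of $\xi_1+\xi_2$, up to the level of $z^n$. The extended path and its translate by $(1,-1)$ cut this strip along edges into three parts. From left to right, these parts omit colors 2, 0 and 1. Above the level of $z^n$, only color 0 occurs. This leaves the stated triangle.

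(ii) Let $g$ be a component of $G$. Across an edge on a level line of $l$, the gradient of $g$ jumps by a bounded multiple of $\nabla l$. Call this multiple the *bend* of the edge. The function $\Lambda$ bends along exactly one ray of each of the three lines through the origin. So for each lattice point $z$ there is a bounded $c_z$ such that $g-c_z\Lambda(\cdot-z)$ has equal bends on the two horizontal edges at $z$. The jumps of the gradient around $z$ sum to zero, and the other two normals are independent. Hence the bends also agree on the other two pairs of opposite edges.

Outside a bounded distance from the corners $z^0,\dots,z^n$, the function $g$ locally depends on only one of the three forms, so $c_z=0$. Thus $O(n)$ of the $c_z$ are nonzero.

The function $g-\sum_zc_z\Lambda(\cdot-z)$ has a constant bend along each line, so it is affine plus a sum of ridges. These bends can be read off far from the origin. There $g$ bends along at most four lines, all within distance 1 of the origin, and each translate of $\Lambda$ bends along three. This bounds the number of ridges and their coefficients. Evaluating the gradient and the value near the origin bounds the affine part. □

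Intuitively, each turn of the path has to be found by a separate binary search.

**Lemma 7.** *Let $n$ be large, let $M\ge n^2$, and let the lengths be independent and uniform. An algorithm that asks at most $q\le\frac n2\log_3M$ questions of the form "is $z\in\gamma$?" returns $z^n$ with probability less than $1/2$.*

*Proof.* Fix the algorithm's random bits, and treat its output as one more question. We answer by an auxiliary procedure that keeps an index $i$, initially 1, and knows $z^0,\dots,z^{i-1}$. Given a question $z$, it compares the coordinates of $z$ and $z^i$ in the direction of leg $i$, with outcome $<$, $=$ or $>$.

- On equality, it has learned $z^i$. It increases $i$ and repeats with the same $z$. Once $i=n+1$, it answers without comparisons.
- Otherwise $z$ is not on leg $i+1$. The outcome determines whether $z$ lies on the first $i$ legs, and the procedure gives that answer.

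There are at most $q'=q+n+1$ comparisons. Call a comparison *bad* if $z$ lies on a leg $k\ge i+2$. In that case, one coordinate of $z-z^i$ is a nonempty partial sum of the later lengths in that direction. Conditionally on $\ell_1,\dots,\ell_i$ and the history, these later lengths are independent and uniform. At most one of their partial sums lies among any $M$ consecutive integers. Summing over the last step shows that they hit a given integer with probability at most $1/M$. Hence some comparison is bad with probability at most $2q'/M$.

If no comparison is bad, all answers are correct. If the output is also $z^n$, then the final index is at least $n-1$, so the outcomes determine $\ell_1,\dots,\ell_{n-2}$. There are at most $3^{q'}$ complete outcome sequences. The success probability is therefore at most
$$3^{q'}M^{2-n}+2q'/M\le3^{n+1}M^{2-n/2}+O\big(M^{-1/2}\log M\big),$$
which is less than $1/2$ for large $n$. □

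### 4.3 The Lower Bound

**Theorem 2.** *Fix $J\ge3$, $r>0$, $m\ge0$ with $rm<1$, and a cube $\Theta$ satisfying C1. There are constants $B,K_0,c>0$ such that, for all $K\ge K_0$ and $0<\varepsilon\le K^{-4}$, some finite family of $B$-bounded markets has the following properties.*

*(i) Each market has at most $K$ investors, all margins equal to $m$, and exactly one rest point in $\Theta$, which is an interior equilibrium.*

*(ii) Every process, randomized or not, that uses at most $cK\log(1/\varepsilon)$ rounds finds an $\varepsilon$-equilibrium with probability less than $1/2$ on some market in the family.*

*Consequently, in this range, $T_{B'}(K,\varepsilon)$ is of order $K\log(1/\varepsilon)$ for every fixed $B'\ge B$.*

*Proof.* First let $J=3$. For small positive constants $c_1,c_2$, set
$$n=\lfloor c_1K\rfloor,\qquad M=\Big\lfloor\frac{c_2}{n^2\varepsilon}\Big\rfloor,\qquad h=\frac{R}{9nM},\qquad\delta=36\varepsilon .$$
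For each path $\gamma$, define
$$Z(P)=-\nu\nu^\top P+\delta\sum_{i=1}^2e_i\,G_i\big(W_i(P-P^\circ)/h\big). \tag{7}$$

*Construction of the market.* For large $n$, each point $z$ in Lemma 6(ii) has $\|z\|_\infty\le3nM$. The matrix $W^{-1}$ has $\ell_\infty$ operator norm 1. Hence $hz=W_i(\mu-P^\circ)$ for some $\mu$ with $\nu^\top\mu=0$ and $\|\mu-P^\circ\|_\infty\le R/3$. The rows of $W_i$ and their sum are nonnegative, with positive $i$th entry.

By Lemmas 4–6 and positive homogeneity, the second term of (7) is a combination of $O(n)$ members of a fixed realizable family. The absolute values of the coefficients sum to $O(\delta n^2M)=O(c_2)$. Choose $c_2$ so that Corollary 1 applies. Then choose $c_1\le1$ so that there are at most $K$ investors and $c_2\ge2c_1^2$. It follows that $M\ge\varepsilon^{-1/2}\ge n^2$, and that $\delta\le h$ for large $K$.

*Location of approximate equilibria.* Let $\operatorname{res}(P)\le\varepsilon$, and put $x=(p_1-p^\circ,p_2-p^\circ)^\top$ and $\xi=Wx/h$. By (3), $|\nu^\top P|\le2\varepsilon$ and $\|W_i(P-P^\circ)-Wx\|_\infty\le2\varepsilon$. Each $G_i$ is 4-Lipschitz in the $\ell_\infty$ norm, so
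$$|Z_i(P)-\delta G_i(\xi)|\le10\varepsilon,\qquad i=1,2. \tag{8}$$

Suppose that $\xi$ lies in a triangle that omits a color. Let $\lambda_0,\lambda_1,\lambda_2$ be the total barycentric weights of the three colors. Then $G(\xi)=(\lambda_1-\lambda_0,\lambda_2-\lambda_0)$, and $\|G(\xi)\|_\infty\ge1/3$ because one weight is zero. We claim that, for some $i$, $|G_i(\xi)|\ge1/3$ and $x_i$ can move by $R/4$ in the direction of $G_i(\xi)$ without leaving $[-R,R]$.

This is clear if $\|x\|_\infty\le3R/4$. Otherwise the triangle is far from $\gamma$. Up to errors $O(h)$, which are less than $R/4$ for large $K$, we then have the following.

- If color 0 is present, then $x_1+x_2\ge0$.
- If color 1 is present, then $x_1+x_2\le0$ and $2x_1+x_2\le0$, so $x_1\le R/2$.
- If color 2 is present, then $x_1+x_2\le0\le2x_1+x_2$, so $x_2\le0\le x_1$.

If some $G_i\ge1/3$, then color $i$ is present and the claim follows. Otherwise $\lambda_0\ge1/3$, and there are three cases.

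- With color 0 alone, $G=(-1,-1)$ and some $x_i\ge-O(h)$.
- With colors 0 and 1, $G_2=-\lambda_0$ and $x_2\ge-O(h)$.
- With colors 0 and 2, $G_1=-\lambda_0$ and $x_1\ge-O(h)$.

This proves the claim. By (8), $\operatorname{res}(P)\ge\min\{R/4,2\varepsilon\}>\varepsilon$, a contradiction.

Thus $\xi$ lies in the interior of the three-colored triangle, and $P$ reveals $z^n$. A rest point also satisfies $\nu^\top P=0$ by (3). It is therefore interior to $\Theta$ and has $G(\xi)=0$, so $\xi$ is the barycenter of that triangle. Conversely, the barycenter gives a zero of $Z$. This proves (i).

*Counting rounds.* The value (7) is determined by the colors of six lattice points, and hence by twelve questions about $\gamma$. By Lemma 7, a process with at most $\frac n{24}\log_3M$ rounds succeeds with probability less than $1/2$ on a random path. Since $M\ge\varepsilon^{-1/2}$, this proves (ii).

For $J>3$, let $\tau\in[1,B]$ be the total tolerance of the market just constructed. Add assets that all investors regard as uncorrelated with every other asset, with variance $\tau$ and mean $2ap^\circ$. Give each a supply of $ap^\circ$. Their excess demands are $a(p^\circ-p_j)$, which do not depend on $\gamma$, so (i) and (ii) persist with a larger $B$. The final assertion follows from Theorem 1. □

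These markets satisfy Assumptions A1–A4 of Tong et al. (2017), and their equilibrium is unique in $\Theta$. The bound covers every choice of step sizes, as well as momentum and simplicial fixed point methods that evaluate $Z$ in $\Theta$. It also covers processes that observe derivatives of $Z$, because boundedly many colors determine (7) on a neighborhood of any point.

## 5 Markets with Arbitrarily Many Investors

We now consider the exponent 2 in Theorem 1. With enough investors, any small smooth perturbation of $-\nu\nu^\top P$ can be matched on any finite set. The proof uses a Fourier expansion into ridge functions, in the manner of Barron (1993). Put $\sigma=\lfloor J/2\rfloor+4$.

**Lemma 8.** *There are constants $\eta,B>0$ with the following property. If $g:\mathbb R^J\to\mathbb R^J$ has $\|g\|_{C^\sigma}\le\eta$ and $X\subset\Theta$ is finite, then some $B$-bounded market has $Z(P)=-\nu\nu^\top P+g(P)$ for all $P\in X$.*

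*Proof.* Fix a large constant $C$. Take the demands of all investors with $\alpha=1$ whose beliefs obey C3 with bound $C$, together with all affine maps with coefficients in $[-1,1]$. Let $\mathcal M$ be their closed convex hull in the supremum norm on $\Theta$. Say that a map has *cost* at most $t$ if it belongs to $t\mathcal M$. Cost is subadditive.

By Lemma 1, the generators restricted to $X$ form a compact subset of a finite-dimensional space, so their convex hull is closed. A map of cost at most $t$ therefore agrees on $X$ with a finite nonnegative combination of generators of total weight at most $t$. By Lemma 2, it suffices to show that $g$ has cost $O(\|g\|_{C^\sigma})$.

We use the following identity for $f\in C^2$ and $|s|\le U$:
$$f(s)=\text{const}+\frac{f'(U)+f'(-U)}2\,s+\frac12\int_{-U}^Uf''(\beta)\,|s-\beta|\,d\beta. \tag{9}$$
By (9) and Lemma 4, the maps $\pm e_i(w^\top P)^2$ have finite cost for each $w$ in a fixed finite set of positive vectors. We may choose this set so that the squares span the quadratic forms. Hence quadratic maps with bounded coefficients have bounded cost.

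Next let $v_j=1/a$ and $\|v\|_\infty\le1/b$, and let $D,D'$ be as in Lemma 3. For convex $f$, Lemma 3 and (9) show that
$$v\big(f(v^\top DP)-f(v^\top D'P)\big)\quad\text{has cost}\quad O(\|f'\|_\infty+\|f''\|_\infty), \tag{10}$$
with the norms taken on a fixed interval. The same holds for every $f\in C^2$: add $\frac12\|f''\|_\infty s^2$ to $f$, and cancel the resulting quadratic map.

Now let $w$ have no zero entry, and put $\omega=\|w\|_\infty$ and $\kappa(w)=\omega/\min_i|w_i|$. Obtain $w'$ from $w$ by multiplying an entry $w_j$ of largest modulus by $\rho$. Let
$$\Delta(P)=\cos(w^\top P+\theta)-\cos(w'^\top P+\theta).$$
Negating $(w,\theta)$ if necessary, assume $w_j>0$. Apply (10) with $v=D^{-1}w/\omega$ and $f(s)=\pm\cos(\omega s+\theta)$. The matrices $D^{-1}$ with $D_{jj}=a$ span the diagonal matrices. Hence $\pm e_i\Delta$ has cost $O((\omega+\omega^2)\kappa(w))$ for every $i$.

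Repeat with $w'$ in place of $w$. We have $\kappa(w')\le\max\{\kappa(w),1/\rho\}$, and every $J$ steps multiply $\omega$ by at most $\rho$. Summing the telescoping series shows that $\pm e_i\cos(w^\top P+\theta)$ has cost $O(1+(\omega+\omega^2)\kappa(w))$.

Finally, multiply $g$ by a fixed smooth cutoff that equals 1 on $\Theta$ and is supported inside a cube of side $L$. Expand the product in the Fourier basis with frequencies $w\in\frac{2\pi}L(\mathbb Z+\frac12)^J$, and call the coefficients $\hat g(w)$. These frequencies are bounded away from zero and satisfy $\kappa(w)=O(\|w\|)$. The cost of $g$ is therefore at most a constant times
$$\sum_w\|w\|^3\|\hat g(w)\|\le\Big(\sum_w\|w\|^{6-2\sigma}\Big)^{1/2}\Big(\sum_w\|w\|^{2\sigma}\|\hat g(w)\|^2\Big)^{1/2}.$$
This is $O(\|g\|_{C^\sigma})$ by Parseval's identity, since $2\sigma-6>J$. □

We combine this with a known lower bound for discrete fixed points.

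**Lemma 9.** (Chen and Teng (2007), Theorem 2.2) *Fix $d\ge2$. Consider maps $f:\{1,\dots,n\}^d\to\{0,\pm e_1,\dots,\pm e_d\}$ such that $z+f(z)$ is always in the grid, and $\|f(z)-f(z')\|_\infty\le1$ whenever $\|z-z'\|_\infty\le1$. Every such map has a zero, and finding one requires $\Omega(n^{d-1})$ evaluations in the worst case.*

**Theorem 3.** *Fix $J\ge3$, $r>0$, $m\ge0$ with $rm<1$, and a cube $\Theta$ satisfying C1. For every sufficiently large $B$, as $\varepsilon\to0$,*
$$T_B(\infty,\varepsilon)=\Omega\big(\varepsilon^{-(J-2)/\sigma}\big),\qquad\text{where}\quad\frac{J-2}{\sigma}\ge2-\frac{20}{J+8}.$$

*Proof.* Let $d=J-1$ and $n=\lfloor(c/\varepsilon)^{1/\sigma}\rfloor$ for a small constant $c$. Let $f$ be as in Lemma 9. Choose a smooth $\chi\ge0$, supported in $[-2/3,2/3]$, whose integer translates sum to 1. Let $y\in[1,n]^d$ be the increasing affine rescaling of $(p_1,\dots,p_d)$, and set
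$$G(y)=\sum_zf(z)\prod_{i=1}^d\chi(y_i-z_i),\qquad Z(P)=-\nu\nu^\top P+J^2\varepsilon\,(G(y),0).$$
The last term has $C^\sigma$ norm $O(\varepsilon n^\sigma)=O(c)$, so Lemma 8 applies when $c$ is small.

Call a grid point *active* if its weight in $G(y)$ is positive. At most $2^d$ points are active, and no two of them carry opposite nonzero values. Suppose that none is a zero of $f$. Then $\|G(y)\|_1=1$, so $|G_i(y)|\ge1/d$ for some $i$, and some active point carries the value $\operatorname{sign}(G_i(y))e_i$. By the boundary condition on $f$, the coordinate $y_i$ can move by $1/3$ in that direction. This corresponds to a price change of order $1/n$, which exceeds $\varepsilon$ when $\varepsilon$ is small.

If also $\operatorname{res}(P)\le\varepsilon$, then (3) shows that $Z_i(P)$ has the sign of $G_i(y)$ and modulus at least $(J^2/d-d)\varepsilon>\varepsilon$. This is a contradiction. So at every $\varepsilon$-equilibrium, some active point is a zero of $f$.

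Run an optimal deterministic process on $Z$ for at most $T=T_B(\infty,\varepsilon)$ rounds. Let $X$ consist of its announcements and its output, if any. By Lemma 8, some $B$-bounded market agrees with $Z$ on $X$, and the process behaves identically on that market. It therefore returns an $\varepsilon$-equilibrium of $Z$. This finds a zero of $f$ with at most $2^d(T+1)$ evaluations, and Lemma 9 gives $T=\Omega(n^{J-2})$. □

## 6 Conclusions

In this paper, we have determined how many rounds price adjustment needs in the margin-constrained CAPM once the spectral condition of Tong et al. (2017) is removed. For three or more assets, any positive interest rate with $rm<1$, and a large enough bound on the data, the answer for large $K$ and $\varepsilon\le K^{-4}$ is of order $K\log(1/\varepsilon)$. Under the spectral condition, $O(\log(1/\varepsilon))$ rounds suffice. Uniqueness of the equilibrium in the price cube is therefore no substitute for that condition.

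The lower bounds concern worst-case markets and aggregate observations. They do not cover methods, such as branch-and-bound, that read the investors' data. The constructed investors may expect negative payoffs from some assets, which the model permits. The bound $B$ must also grow as $r\to0$, since otherwise the spectral condition would eventually hold. For unrestricted $K$ and a fixed number of assets, the exact exponent between Theorems 1 and 3 remains open.
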